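# The oracle complexity of policy evaluation methods for discounted and stochastic shortest path problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast a finite Markov decision problem can be solved by an algorithm that accesses the transition probabilities only through policy evaluations. An evaluation may solve exactly the linear equation of a randomized policy with arbitrary costs, the optimal stopping problem that Yu and Bertsekas (Ann. Oper. Res. 208:95–132, 2013) use in its place, or a control problem with a bounded number of choices per state. For discount factor $\alpha$, one-stage costs in $[0,1]$, and unrestricted numbers of states and controls, we prove that the least worst-case error attainable with $k$ evaluations is exactly $\alpha^{k+1}/(2(1-\alpha))$ for the optimal costs and $\alpha^{k+1}/(1-\alpha)$ for the loss of a policy. This holds for adaptive randomized algorithms with unlimited computation, and the two values are attained by value iteration and classical policy iteration. We also give lower bounds on problems of polynomial size, when the algorithm is deterministic or the evaluations have small adversarial errors. For stochastic shortest path problems, we show that the algorithm of Yu and Bertsekas, run from above with exact evaluations and a fixed exploration policy, uses an optimal order of evaluations in terms of how often an optimal policy departs from the exploration policy.

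**Keywords** Markov decision processes · Policy iteration · Value iteration · Optimal stopping · Stochastic shortest paths · Oracle complexity

## 1 Introduction

In a stochastic shortest path (SSP) problem, a controller steers a Markov chain to a cost-free absorbing state 0 and pays for each stage on the way. We consider the finite case. There is a finite set $S$ of nonterminal states, and each $i\in S$ has a finite control set $U(i)$. Control $u$ at state $i$ costs $g(i,u)$ and leads to $j\in S$ with probability $p_{ij}(u)$. The remaining probability goes to state 0.

A stationary randomized policy $\nu$ uses $u$ at $i$ with probability $\nu(u\mid i)$. It is *proper* if it terminates with probability 1 from every state. We write $J_\nu$ for its vector of total expected costs and $J^*$ for the optimal cost vector. We use the model conditions of Bertsekas and Tsitsiklis (1991).

**Assumption 1.1** Some deterministic stationary policy is proper, and each one that is not proper has cost $+\infty$ from some state.

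Under these conditions $J^*$ is the unique solution of Bellman's equation, and some proper deterministic stationary policy is optimal. Discounted problems are a special case. For $\alpha\in(0,1)$, let $\mathcal M_\alpha$ be the class of problems with

$$\sum_{j\in S}p_{ij}(u)=\alpha,\qquad 0\le g(i,u)\le 1\qquad\text{for all }(i,u),$$

and let $h=1/(1-\alpha)$ be the effective horizon.

On $\mathcal M_\alpha$, value iteration (VI) reduces the error by the factor $\alpha$ at each step. Policy iteration (PI) has the same guarantee, although each of its steps evaluates a policy over the entire infinite horizon. Many methods differ from PI in what they evaluate and in how they use the result. Examples are $\lambda$-policy iteration (see Bertsekas and Tsitsiklis 1996) and natural policy gradient methods (see Cen et al. 2022).

Bertsekas and Yu (2012) and Yu and Bertsekas (2013) made the evaluation itself nonlinear. They evaluate an arbitrary exploration policy by solving an optimal stopping problem. Their method can behave like VI or like PI, depending on the policies chosen, but its convergence analysis is indifferent to that choice. This raises a basic question. Can some choice of policies, costs and stopping costs guarantee more progress per evaluation than one step of VI?

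The question has computational content. A linear policy evaluation takes almost linear time, up to logarithmic factors in the accuracy and conditioning (Ahmadinejad et al. 2019). The same is true of the obstacle problems associated with stopping a reversible chain (Chen et al. 2021). A method needing far fewer than $h$ evaluations could therefore be much faster than VI.

The known lower bounds do not settle the question. Goyal and Grand-Clément (2023) and Lee and Ryu (2023) bound methods that apply the Bellman operator. Their hard instances are uncontrolled chains, which one policy evaluation solves. Johnson et al. (2023), whose result is the closest to ours, show that the rate $\alpha$ cannot be improved within the family of exact policy mirror descent methods, PI included. The exponential bound of Fearnley (2010) concerns one improvement rule. The bound of Azar et al. (2013) counts sampled transitions.

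In this paper we answer the question for arbitrary algorithms that access the transition probabilities only through evaluations. Section 2.1 defines this model, which includes linear and stopping-based evaluations. We prove three lower bounds.

1. With exact evaluations and unrestricted problem size, no randomized algorithm improves on the worst-case cost error of VI or the worst-case policy loss of PI, even by a constant factor (Theorem 3.1). This is our main result.
2. With exact evaluations, deterministic algorithms need order $h$ evaluations for a constant relative accuracy, on problems with $O(h^3)$ states and $O(h)$ controls per state (Theorem 2.1).
3. With adversarial evaluation errors of relative size $h^{-O(1)}$, randomized algorithms need order $h/\log h$ rounds for a constant relative accuracy, on problems of polynomial size with two controls per state. Each round may contain polynomially many evaluations (Theorem 4.1).

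We also bound the speed of the algorithm of Yu and Bertsekas under Assumption 1.1. Suppose it uses exact evaluations and a fixed exploration policy, and starts at most $\Delta$ above $J^*$. It then reaches accuracy $\epsilon$ in $O(K\log(\Delta/\epsilon))$ evaluations, where $K\ge1$ bounds the expected number of departures of an optimal policy from the exploration policy. Our main result shows that this order is optimal.

The proofs use several established techniques. These are resisting oracles (Nemirovsky and Yudin 1983), rounding by extreme points (Beck and Fiala 1981), Gaussian noise as a limit on adaptive linear measurements (Price and Woodruff 2013; Simchowitz et al. 2018), and the concentration arguments behind parallel and statistical query bounds (Nemirovski 1994; Kearns 1998). The new difficulty is that one evaluation passes through every stage of the problem, and an exact answer exposes arbitrarily weak signals. We construct layered problems in which minimization over controls carries a signal through all layers almost intact, while an evaluation advances it by only one layer.

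The paper proceeds as follows. Section 2 gives the model, the upper bounds and the deterministic lower bound. Section 3 proves the main result. Section 4 treats inexact and parallel evaluations.

## 2 Evaluation methods and a deterministic lower bound

In this section we define the class of algorithms and record what the classical methods achieve. We then prove the simplest of our lower bounds.

### 2.1 Background and notation

Throughout, $\|\cdot\|$ is the sup-norm, $\mathbf 1$ is a vector of ones, and $x\cdot y$ is the Euclidean inner product. For $J\in\Re^S$, let

$$(PJ)(i,u)=\sum_{j\in S}p_{ij}(u)J(j).$$

The optimal Q-factors are $Q^*=g+PJ^*$, and $J^*(i)=\min_u Q^*(i,u)$. On $\mathcal M_\alpha$, every stationary policy satisfies

$$J_\nu(i)\ge\sum_{u}\nu(u\mid i)\,Q^*(i,u).\tag{2.1}$$

**Definition 2.1** An *evaluation rule* $f$ is a family of sup-norm nonexpansive functions $f_i:\Re^{U(i)}\to\Re$, $i\in S$. Let $\kappa_i(u)$ be the Lipschitz constant of $f_i$ in the coordinate $u$ alone. The *width* of $f$ is $\max_i\sum_u\kappa_i(u)$. To *evaluate* $f$ is to solve

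$$J(i)=f_i\big(Z(i,\cdot)\big),\quad i\in S,\qquad Z=PJ.\tag{2.2}$$

The *answer* is the whole vector $Z$, which also determines $J$.

On $\mathcal M_\alpha$, Eq. (2.2) has a unique solution by contraction. For other SSP problems we use only rules for which this remains true. The main examples are as follows.

(a) If each $f_i$ is a constant $\bar J(i)$, the answer is $P\bar J$. This yields one step of VI.

(b) The rule $f_i(z)=\sum_u\nu(u\mid i)\big(\tilde g(i,u)+z(u)\big)$ evaluates $\nu$ for arbitrary costs $\tilde g$, which may include regularization terms. Multiplying $z(u)$ by factors in $[0,1]$ gives smaller discount factors and $\lambda$-policy iteration.

(c) The rule $f_i(z)=\sum_u\nu(u\mid i)\min\{\bar J(i),\,g(i,u)+z(u)\}$ is the stopping problem of Yu and Bertsekas (2013). In this case $g+Z$ is the fixed point $Q_{\bar J,\nu}$ of their mapping

$$(F_{\bar J,\nu}Q)(i,u)=g(i,u)+\sum_{j\in S}p_{ij}(u)\sum_{v\in U(j)}\nu(v\mid j)\min\{\bar J(j),Q(j,v)\}.$$

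(d) The pointwise minimum of $r$ rules of type (b) solves a control problem with $r$ choices per state. For instance, it finds the best way of switching among $r$ policies.

Rules (a)–(c) have width at most 1, and (d) has width at most $r$. Bellman's equation itself has width $\max_i|U(i)|$, so some bound on the width is necessary.

An *algorithm of width $r$* is given $S$, the control sets, $g$, and in the discounted case $\alpha$. It evaluates rules $f^1,\dots,f^k$ of width at most $r$. Each rule may depend in any measurable way on the earlier answers and on a random seed $\omega$, independent of the problem. The algorithm then outputs a vector $\hat J$ and a stationary randomized policy $\hat\nu$. Only evaluations are counted, and arithmetic is exact.

Note that $|S|$ evaluations of type (a) reveal the entire model. Hard problems must therefore grow with $k$.

### 2.2 Upper bounds

The first bound is classical. We include it to fix the constants.

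**Proposition 2.1** *On $\mathcal M_\alpha$, with $k$ evaluations, VI attains $\|\hat J-J^*\|\le\alpha^{k+1}h/2$, and PI attains $\|J_{\hat\nu}-J^*\|\le\alpha^{k+1}h$.*

*Proof* Start VI at $(h/2)\mathbf 1$, which is within $h/2$ of $J^*$. The first step needs no evaluation because $P\mathbf 1=\alpha\mathbf 1$. Thus $k$ evaluations give $k+1$ steps.

Start PI at a policy $\mu_0$ that minimizes $g(i,\cdot)$ at each state. Then $0\le J_{\mu_0}-J^*\le\alpha h\mathbf 1$. Each evaluation gives an improved policy, and improvement multiplies the loss by at most $\alpha$. □

Now consider a general SSP problem. Fix a policy $\nu$, possibly improper. The prototype algorithm of Yu and Bertsekas (2013), with exact evaluations, is

$$Q_{k+1}=Q_{J_k,\nu},\qquad J_{k+1}(i)=\min_{u\in U(i)}Q_{k+1}(i,u).\tag{2.3}$$

Their Proposition 2.1 states that under Assumption 1.1, $F_{J,\nu}$ has a unique fixed point $Q_{J,\nu}$, its iterates converge to that point from any start, and $Q_{J^*,\nu}=Q^*$.

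Let $K\ge1$ be such that, for some optimal deterministic stationary policy $\mu^*$ and its state sequence $\{i_t\}$,

$$\mathrm E\Big[\sum_{t\ge1:\ i_t\ne0}\big(1-\nu(\mu^*(i_t)\mid i_t)\big)\,\Big|\,i_0=i\Big]\le K,\qquad i\in S.\tag{2.4}$$

The left side counts the expected departures of $\mu^*$ from the controls proposed by $\nu$. Each iteration of (2.3) accounts for one more departure, as in iterated optimal stopping for impulse control (Bensoussan and Lions 1984).

**Proposition 2.2** *Under Assumption 1.1 and condition (2.4), if $J_0\ge J^*$, then iteration (2.3) satisfies*

$$\|J_k-J^*\|\le 2^{-\lfloor k/\lceil 2K\rceil\rfloor}\,\|J_0-J^*\|.$$

*Proof* If $J_k\ge J^*$, then $F_{J_k,\nu}Q^*\ge Q^*$, so $Q_{k+1}\ge Q^*$ by monotonicity. Hence $J_k\ge J^*$ for all $k$.

Let $P_*$ be the transition matrix of $\mu^*$ on $S$. Its spectral radius is less than 1. Let $D$ be diagonal with entries $\nu(\mu^*(i)\mid i)$, and put $y(i)=Q_{k+1}(i,\mu^*(i))-J^*(i)$. In the fixed point equation, bound the minimum by its second argument when $v=\mu^*(j)$, and by its first argument otherwise. This gives $y\le P_*Dy+P_*(I-D)(J_k-J^*)$, so

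$$J_{k+1}-J^*\le y\le\Gamma(J_k-J^*),\qquad \Gamma=(I-P_*D)^{-1}P_*(I-D).$$

The matrix $\Gamma$ is nonnegative, and $P_*\mathbf 1\le\mathbf 1$ implies $\Gamma\mathbf 1\le\mathbf 1$.

The vector $x$ of left sides in (2.4) satisfies $x=P_*(I-D)\mathbf 1+P_*x$, or equivalently $x=\Gamma(\mathbf 1+x)$. Therefore

$$K\mathbf 1\ge x\ge\sum_{s=1}^{m}\Gamma^s\mathbf 1\ge m\Gamma^m\mathbf 1.$$

Taking $m=\lceil2K\rceil$ gives $\|\Gamma^m\|\le1/2$. □

### 2.3 Deterministic algorithms

**Theorem 2.1** *Let $\alpha\in(0,1)$, $k\ge0$ and $r\ge1$. Let $c>3/\alpha$ and $A\ge rc$ be integers, and put $\rho=\alpha-3/c$. Consider the problems in $\mathcal M_\alpha$ with $2+c(k+1)^2$ states and at most $A$ controls per state. Every deterministic algorithm of width $r$ that makes $k$ exact evaluations has*

$$\|\hat J-J^*\|\ge\tfrac12\,\alpha\rho^k h$$

*on one of these problems, and $\|J_{\hat\nu}-J^*\|\ge(1-1/A)\,\alpha\rho^kh$ on one of them.*

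For example, take $r=1$, $h=k+1\ge4$ and $c=A=3h$. Then $\alpha\rho^k\ge3/32$. With $3h^3+2$ states, $h-1$ evaluations thus leave an error above $h/22$. In terms of the number $n$ of states, order $n^{1/3}$ evaluations are necessary.

*Proof* Put $q=1/c$, $N=c(k+1)$ and $L=k+1$.

*The problems.* Layer 0 consists of two states with a single control and costs 0 and 1. Each returns to itself with probability $\alpha$. Layers $1,\dots,L$ have $N$ states each, with $A$ controls and zero costs.

We define vectors $\bar p_\ell$ and $d_\ell$ supported on layers $0,\dots,\ell$. On layer 0, let $\bar p_0=(\frac12,\frac12)$ and $d_0=(\frac12,-\frac12)$, with the cost-free state listed first. For $1\le\ell\le k$, let

$$\bar p_\ell=(1-q)\mathbf 1_\ell/N+q\,\bar p_{\ell-1},\qquad d_\ell=(1-q)s_\ell/N+q\,\theta_\ell\, d_{\ell-1}.\tag{2.5}$$

Here $\mathbf 1_\ell$ is the indicator of layer $\ell$. The scalar $\theta_\ell\in[-1,1]$ and the vector $s_\ell\in[-1,1]^N$, supported on layer $\ell$ with sum zero, will be chosen below. By induction, $\bar p_\ell\pm d_\ell$ are probability vectors.

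Each layer $\ell\ge1$ has a set $G_\ell$ of good states, and each good state $i$ has a key control $a(i)$. The transition row is $\alpha(\bar p_{\ell-1}+d_{\ell-1})$ for the key of a good state, and $\alpha(\bar p_{\ell-1}-d_{\ell-1})$ for every other pair. For $\ell\le k$ we take $G_\ell=\{i: s_\ell(i)>0\}$.

*The answers.* We fix the data of layer $t$ when the algorithm submits $f^t$. At that time the lower layers are fixed, so the solution $J^t$ is determined on them. Put $\delta=d_{t-1}\cdot J^t$. For $i$ in layer $t$, let $\bar J(i)$ be the value that $J^t(i)$ would take if $i$ were not good. Choose $a(i)$ with $\kappa_i(a(i))\le r/A\le q$ for the rule $f^t$.

Let $s_t$ be an extreme point of the set of $s\in[-1,1]^N$ that are orthogonal, on layer $t$, to

$$\mathbf 1,\ J^1,\ \dots,\ J^{t-1},\ \bar J.$$

This set is a nonempty polytope cut out of the cube by $t+1$ equations. So at most $t+1$ coordinates of $s_t$ differ from $\pm1$, and

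$$(1-q)N/2\le\sum_{i\in G_t}s_t(i)\le N/2.\tag{2.6}$$

The rows of layer $t$ are now fixed, and they determine $J^t$ there. It equals $\bar J$ outside $G_t$ and differs from $\bar J$ by at most $2q|\delta|$ on $G_t$. Hence $|s_t\cdot J^t|/N\le q|\delta|$. By (2.5), we can choose $\theta_t\in[-1,1]$ so that $d_t\cdot J^t=0$.

On the layers $\ell>t$, in increasing order, answer $Z(i,u)=\alpha\,\bar p_{\ell-1}\cdot J^t$ and set $J^t(i)=f_i^t(Z(i,\cdot))$. These values do not involve data still to be chosen.

Each later $s_\ell$ is orthogonal to $J^t$. Thus (2.5) gives $d_\ell\cdot J^t=0$ for $t\le\ell\le k$. It follows that all $k$ answers solve (2.2) exactly for the final problem, whatever good states and keys we choose in layer $L$.

*The optimal costs.* Let $\Delta_\ell=-2d_\ell\cdot J^*$, so that $\Delta_0=h$. If $\Delta_{\ell-1}\ge0$, then on layer $\ell$ the vector $J^*$ is constant outside $G_\ell$ and smaller by $\alpha\Delta_{\ell-1}$ on $G_\ell$. Equations (2.5) and (2.6) give

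$$\Delta_\ell\ge\big((1-q)^2\alpha-q\big)\Delta_{\ell-1}\ge\rho\Delta_{\ell-1}.$$

Fix a state $i$ in layer $L$. Making it good lowers $J^*(i)$ by at least $\alpha\rho^kh$ and changes no answer. This proves the first bound. For the second, make $i$ good, take as its key a control to which $\hat\nu$ gives probability at most $1/A$, and apply (2.1). □

## 3 Randomized algorithms with exact evaluations

The preceding construction depends on the algorithm. Against randomized algorithms we use a random problem fixed in advance, and exact cancellation is no longer available. A finite family of problems cannot serve either, because one exact product $PJ$ with a generic $J$ identifies a member of such a family.

### 3.1 Main theorem

**Theorem 3.1** *Let $\alpha\in(0,1)$, $k\ge0$, $r\ge1$ and $\epsilon\in(0,1)$. There is a probability distribution on problems in $\mathcal M_\alpha$, all with the same states, controls and costs, for which the following holds. Every randomized algorithm of width $r$ that makes $k$ exact evaluations satisfies, with probability at least $1-\epsilon$,*

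$$\|\hat J-J^*\|\ge\frac{\alpha^{k+1}}{2(1-\alpha)}-\epsilon\qquad\text{and}\qquad\|J_{\hat\nu}-J^*\|\ge\frac{\alpha^{k+1}}{1-\alpha}-\epsilon.$$

The number of controls in our construction grows at least exponentially with $k$. Together with Proposition 2.1, the theorem determines the minimax errors.

**Corollary 3.1** *For every fixed $r\ge1$, with the infimum over randomized algorithms of width $r$ that make $k$ exact evaluations,*

$$\inf\,\sup_{\mathcal M_\alpha}\mathrm E\|\hat J-J^*\|=\frac{\alpha^{k+1}}{2(1-\alpha)},\qquad \inf\,\sup_{\mathcal M_\alpha}\mathrm E\|J_{\hat\nu}-J^*\|=\frac{\alpha^{k+1}}{1-\alpha}.$$

It also shows that Proposition 2.2 has the right order.

**Corollary 3.2** *Let $K\ge1$ and $0<\epsilon<\Delta/2$. Consider SSP problems of any size that satisfy Assumption 1.1, given together with a policy $\nu$ satisfying (2.4) and a vector $J_0$ with $J^*\le J_0\le J^*+\Delta\mathbf 1$. Iteration (2.3) computes $J^*$ to accuracy $\epsilon$ with $\lceil2K\rceil\lceil\log_2(\Delta/\epsilon)\rceil$ evaluations. An algorithm of any fixed width that does so with probability at least $1/2$ on every such problem needs at least $K\ln(\Delta/(2\epsilon))-1$ evaluations.*

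*Proof* The upper bound is Proposition 2.2. For the lower bound take $\alpha=K/(K+1)$. On $\mathcal M_\alpha$, the left side of (2.4) is at most $\alpha/(1-\alpha)=K$ for every $\nu$. Multiply the costs by $\Delta/h$ and let $J_0=\Delta\mathbf 1$. Theorem 3.1 forces $\alpha^{k+1}\Delta/2\le\epsilon$, and $\ln(1/\alpha)\le1/K$. □

The rest of this section proves Theorem 3.1.

### 3.2 The random problem

As before, a good state has one key control that leads to the good states of the layer below. We hide the key among many decoy controls. Small Gaussian perturbations of the transition probabilities limit what an exact answer reveals about each control. A second perturbation masks the weak influence that a key has on the layers above it.

Let $L=k+1$. Fix an integer $c\ge2$ such that $\eta=1/c$ satisfies $(8L+1)\eta h\le\epsilon$. Let $N$ be a large integer, and put

$$\sigma=N^{-2},\qquad A=N^{2k+10}.$$

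The symbol $o(1)$ denotes a quantity that tends to 0 as $N\to\infty$, uniformly over algorithms, with $\alpha,k,r,c$ fixed.

Let $I$ be a set of $cN$ elements, divided into $N$ groups of size $c$. A *transversal* is a subset with one element from each group. Write $\chi_B$ for the uniform distribution on $B\subset I$. Let $E$ be the subspace of $\Re^I$ orthogonal to $\mathbf 1$.

The states are $(\ell,i)$ with $0\le\ell\le L$ and $i\in I$. A state of layer 0 has one control and returns to itself with probability $\alpha$. Its cost is 0 on a fixed transversal $G_0$ and 1 elsewhere. All other states have controls $1,\dots,A$ and zero costs.

For each $\ell\ge1$, draw independently a uniform transversal $G_\ell$ and uniform keys $a_\ell(i)\in\{1,\dots,A\}$. A pair $(i,u)$ in layer $\ell$ is *planted* if $i\in G_\ell$ and $u=a_\ell(i)$. For a planted pair let $B_\ell(i,u)=G_{\ell-1}$. For every other pair let $B_\ell(i,u)$ be an independent uniform transversal. With independent standard Gaussian vectors $\xi_\ell(i,u)$ in $E$, define

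$$\begin{aligned}b_\ell(i,u)&=(1-\eta)\chi_{B_\ell(i,u)}+\eta\chi_I+\sigma\xi_\ell(i,u),\qquad u=1,\dots,A,\\ b_\ell(i,0)&=\chi_I+\sigma\xi_\ell(i,0).\end{aligned}$$

The index $u=0$ is auxiliary and is not a control. Each of these vectors has sum 1.

We specify the transitions through the linear map $J\mapsto PJ$. Given $J$, put $x_0(i)=J(0,i)$, and for $\ell\ge1$ let

$$(PJ)\big((\ell,i),u\big)=\alpha\,b_\ell(i,u)\cdot x_{\ell-1},\tag{3.1}$$

$$x_\ell(i)=(1-\eta)J(\ell,i)+\eta\,b_\ell(i,0)\cdot x_{\ell-1}.\tag{3.2}$$

If all the vectors $b_\ell(i,u)$ are nonnegative, each $x_\ell(i)$ is a convex combination of values of $J$ on layers $0,\dots,\ell$. Then (3.1) defines a problem in $\mathcal M_\alpha$.

Even without nonnegativity, Eqs. (2.2), (3.1) and (3.2) determine an answer layer by layer. We may therefore run the algorithm on every outcome, extending it arbitrarily where it is undefined.

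**Lemma 3.1** *With probability $1-o(1)$, the problem belongs to $\mathcal M_\alpha$, and each optimal Q-factor in layer $L$ is within $4L\eta h$ of 0 if the pair is planted, and within $4L\eta h$ of $\alpha^Lh$ otherwise.*

*Proof* Consider two kinds of conditions: every coordinate of every $\sigma\xi_\ell(i,u)$ is at most $\eta/(cN)$ in absolute value, and every unplanted $B_\ell(i,u)$ meets $G_{\ell-1}$ in at most $2\eta N$ points. A condition of the first kind fails with probability at most $2\exp(-N^2/(2c^4))$. One of the second kind fails with probability at most $\exp(-2\eta^2N)$, by Hoeffding's inequality. There are polynomially many conditions in $N$, so all hold with probability $1-o(1)$.

On this event the vectors $b_\ell(i,u)$ are nonnegative. A planted pair gives $G_{\ell-1}$ mass at least $1-\eta$, and an unplanted pair gives it mass at most $3\eta$.

Let $x_\ell^*$ correspond to $J^*$, so that its entries lie in $[0,h]$. Let $\epsilon_\ell$ be its distance from the vector that is 0 on $G_\ell$ and $\alpha^\ell h$ elsewhere. Then $\epsilon_0=0$. By (3.1), the Q-factors of layer $\ell$ are within $\epsilon_{\ell-1}+3\eta h$ of 0 for planted pairs and of $\alpha^\ell h$ for the others. Minimizing over controls and using (3.2) gives $\epsilon_\ell\le\epsilon_{\ell-1}+4\eta h$. □

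### 3.3 Preliminaries for the information analysis

Let $x^t_\ell$ be the vector (3.2) for the solution of evaluation $t$. We regard $x_{\ell-1}^t$ as the input of layer $\ell$ and $x^t_\ell$ as its output.

For each layer $\ell\ge1$, apply the Gram–Schmidt procedure to $\mathbf 1,x^1_{\ell-1},x^2_{\ell-1},\dots$. This gives orthonormal vectors $e^1_\ell,e^2_\ell,\dots\in E$ with

$$x^t_{\ell-1}\in\operatorname{span}\{\mathbf 1,e^1_\ell,\dots,e^t_\ell\}.$$

When an input adds no new direction, choose the next unit vector by a fixed measurable rule. This is possible for $t\le L$ once $cN>L$.

The *record* $\mathcal R_t$ consists of all products $b_\ell(i,u)\cdot e^s_\ell$ with $s\le t$, including those with $u=0$. Together with $\omega$, it determines the first $t$ answers and all vectors $x^s_\ell$ with $s\le t$. From now on we let $f^{t+1}$ depend on $(\omega,\mathcal R_t)$, which only enlarges the class of algorithms.

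Fix $1\le j\le L$. Consider the *depth-$j$ problem*, consisting of layers $0,\dots,j$, and an algorithm that makes $j$ evaluations on it. We omit the layer index from $a,B,b,\xi,e$ in the top layer. Let $\mathbf P$ be the law defined above. Let $\mathbf P_0$ be the same law except that all sets $B(i,u)$ in layer $j$ are independent uniform transversals.

Let $Y$ consist of $\omega$, all random data of the layers below $j$, and $G_j$. Put $y_s(i,u)=b(i,u)\cdot e^s$. Let $\mathcal F$ be the $\sigma$-field generated by $Y$ and $y_1,\dots,y_{j-1}$.

For $s\le j$, the rule $f^s$, the input $x^s_{j-1}$ and the direction $e^s$ are functions of $Y,y_1,\dots,y_{s-1}$. In particular, $f^j$, $x^j_{j-1}$, $e^j$ and $\mathcal R_{j-1}$ are $\mathcal F$-measurable.

Let $n_\sigma$ be the normal density with mean 0 and variance $\sigma^2$. For a transversal $B$ and $u\ge1$, define

$$\phi_B(i,u)=\prod_{s<j}n_\sigma\big(y_s(i,u)-(1-\eta)\chi_B\cdot e^s\big),\qquad M_B(i,u)=\frac{\phi_B(i,u)}{\phi(i,u)},$$

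where $\phi(i,u)$ is the average of $\phi_B(i,u)$ over all $c^N$ transversals. Write $M=M_{G_{j-1}}$ and $\bar M(i)=A^{-1}\sum_{u=1}^AM(i,u)$.

**Lemma 3.2**

(i) *On $\mathcal F$, the density of $\mathbf P$ with respect to $\mathbf P_0$ is $\prod_{i\in G_j}\bar M(i)$.*

(ii) *Under $\mathbf P_0$, given $\mathcal F$, the sets $B(i,u)$ are independent, and $B(i,u)=B$ with probability $c^{-N}M_B(i,u)$. Under $\mathbf P$,*

$$\mathbf P\big(a(i)=u\mid\mathcal F\big)=\frac{M(i,u)}{A\bar M(i)},\qquad i\in G_j.$$

*Given also the keys, the unplanted sets are independent with the same conditional laws as under $\mathbf P_0$.*

(iii) *Under either law, given $\mathcal F$, the sets and the keys, the numbers $\xi(i,u)\cdot e^j$, for $i\in I$ and $0\le u\le A$, are independent standard normal variables.*

(iv) *Let $G$ be a uniform transversal independent of everything else. Under $\mathbf P_0$, for each $i$, the variables $M_G(i,u)$, $u=1,\dots,A$, are uncorrelated, with mean 1 and second moment at most $(1+N^2)^k$.*

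The proof is a Gaussian conditioning calculation, given in Appendix A.

### 3.4 Proof of the lower bound

The next proposition carries the argument. Evaluation $j$ may reveal $G_j$ to the algorithm, but the vector it passes to the next layer reveals almost nothing about $G_j$.

**Proposition 3.1** *Let $1\le j\le L$. For any algorithm of width $r$ on the depth-$j$ problem, put $V=(\omega,\mathcal R_{j-1},x^j_j)$.*

(i) *The joint law of $(G_j,V)$ is within total variation distance $o(1)$ of the product of its marginals.*

(ii) *With probability $1-o(1)$, we have $\mathbf P(a(i)=u\mid\mathcal F)\le2N^{-4}$ for all $i\in G_j$ and all $u$.*

*Proof* We use induction on $j$. Consider the event

$$\mathcal E=\Big\{\bar M(i)\ge1-N^{-2}\ \text{ and }\ \max_uM(i,u)\le AN^{-4}\ \text{ for all }i\in I\Big\}\in\mathcal F.$$

*Step 1: $\mathbf P_0(\mathcal E)=1-o(1)$.* For $j=1$ we have $M\equiv1$, and the claim is immediate.

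Let $j\ge2$. Under $\mathbf P_0$, the data of layer $j$ are independent of the lower layers. Adjoin them to the seed. The algorithm, simulating layer $j$ internally, then becomes an algorithm for the depth-$(j-1)$ problem.

Let $\tilde V$ be the variable of part (i) for this new algorithm. It determines the inputs $x^s_{j-1}$ for all $s\le j-1$, and hence also $e^s$ and $y_s$. So $\mathcal E$ is determined by $(G_{j-1},\tilde V)$. By the induction hypothesis, its probability changes by $o(1)$ when $G_{j-1}$ is replaced in the definition of $M$ by an independent uniform transversal.

After this replacement, Lemma 3.2(iv) applies. Use Chebyshev's inequality for $\bar M(i)$ and Markov's inequality for each $M(i,u)^2$. The probability of failure is at most

$$cN\,(1+N^2)^k\,\frac{N^4+N^8}{A}=o(1).$$

*Step 2: the first $j-1$ evaluations.* On $\mathcal E$, the density in Lemma 3.2(i) is at least $(1-N^{-2})^N\ge1-1/N$. The total variation distance between $\mathbf P$ and $\mathbf P_0$ on $\mathcal F$ is therefore at most $\mathbf P_0(\mathcal E^c)+1/N=o(1)$. In particular, $\mathbf P(\mathcal E)=1-o(1)$.

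On $\mathcal E$, Lemma 3.2(ii) gives

$$\mathbf P\big(a(i)=u\mid\mathcal F\big)\le2N^{-4},\qquad i\in G_j.\tag{3.3}$$

This proves (ii).

*Step 3: the output of evaluation $j$.* Condition on $\mathcal F$, at an outcome in $\mathcal E$. Write

$$x^j_{j-1}=\bar x+\beta e^j,\qquad \bar x\in\operatorname{span}\{\mathbf 1,e^1,\dots,e^{j-1}\}.$$

The scalar $\beta$ and all products $b(i,u)\cdot\bar x$ are fixed by the conditioning. The answer and the output at layer $j$ are

$$Z(i,u)=\alpha\,b(i,u)\cdot\bar x+\alpha\beta\big((1-\eta)\chi_{B(i,u)}\cdot e^j+\sigma\xi(i,u)\cdot e^j\big),\tag{3.4}$$

$$x^j_j(i)=(1-\eta)f^j_i\big(Z(i,\cdot)\big)+\eta\,b(i,0)\cdot\bar x+\eta\sigma\beta\,\xi(i,0)\cdot e^j.\tag{3.5}$$

If $\beta=0$, the output is the same under both laws. Suppose $\beta\ne0$.

Couple the two conditional laws of $Z$ as follows. Draw all sets from their conditional law under $\mathbf P_0$. Independently draw the keys from their conditional law under $\mathbf P$. To obtain the second copy, overwrite the planted sets by $G_{j-1}$. Use the same Gaussian variables in both copies. Parts (ii) and (iii) of Lemma 3.2 show that the marginals are correct.

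Since $|\chi_B\cdot e^j|\le1$, the two copies of (3.4) differ only at planted pairs, and there by at most $2|\beta|$. Thus the values $f^j_i(Z(i,\cdot))$ agree outside $G_j$, and differ by at most $2|\beta|\kappa_i(a(i))$ on $G_j$. By (3.3) and the width bound, the expected sum of these differences is at most

$$N\cdot2|\beta|\cdot2rN^{-4}=4r|\beta|N^{-3}.$$

The last terms in (3.5) are independent normal variables with standard deviation $\eta\sigma|\beta|$, and they are independent of $Z$. Two normal laws with standard deviation $s$ whose means differ by $d$ are within total variation distance $|d|/s$. Hence the two conditional laws of $x^j_j$ are within

$$\frac{4r|\beta|N^{-3}}{\eta\sigma|\beta|}=\frac{4r}{\eta N}=o(1).$$

The scale $\beta$ has canceled, so the bound holds however small or large the input is.

By Steps 2 and 3, the laws of $(G_j,V)$ under $\mathbf P$ and $\mathbf P_0$ are within $o(1)$, and so are their marginals. Under $\mathbf P_0$, the set $G_j$ plays no role in the transitions and is independent of $V$. This proves (i). □

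*Proof of Theorem 3.1* Apply Proposition 3.1 with $j=L$, appending an arbitrary evaluation whose answer is not used. The outputs $\hat J$ and $\hat\nu$ are functions of $(\omega,\mathcal R_k)$. Let $\mathcal V$ be the event of Lemma 3.1.

Suppose that $\mathcal V$ occurs and $\|\hat J-J^*\|<\alpha^Lh/2-\epsilon$. Then

$$G_L=\{i:\hat J(L,i)<\alpha^Lh/2\}.$$

By Proposition 3.1(i), this equality has probability at most $c^{-N}+o(1)$.

Next, let $i$ be the element of $G_L$ in the first group. By Proposition 3.1(ii), the probability that $\hat\nu$ assigns to the key at $(L,i)$ has expectation $o(1)$. It is therefore at most $\eta$ with probability $1-o(1)$. When this and $\mathcal V$ both occur, (2.1) gives

$$J_{\hat\nu}(L,i)-J^*(L,i)\ge(1-\eta)\alpha^Lh-8L\eta h\ge\alpha^Lh-\epsilon.$$

The event $\mathcal V$ depends only on the problem and has probability $1-o(1)$. For large $N$, the law of the problem conditioned on $\mathcal V$ is the required distribution. □

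## 4 Inexact evaluations and problems with two controls

In this section we allow evaluation errors. In exchange, the hard problems have polynomial size against randomized algorithms, and may have only two controls per state. We also count a whole batch of evaluations as one step.

### 4.1 Rounds of evaluations

A *round* consists of $m$ rules $f^1,\dots,f^m$ of width at most 1, with values in $[-1,1]$, and a map $\iota$ from $\{1,\dots,m\}$ to itself. It defines the contractive system

$$J^s(i)=f^s_i\big(Z^{\iota(s)}(i,\cdot)\big),\qquad Z^s=PJ^s,\qquad s=1,\dots,m.\tag{4.1}$$

An *answer of accuracy $\tau$* gives every $Z^s$ within $\tau$ in the sup-norm.

The range restriction fixes the scale of the errors. A rule whose solution has a known bound can be truncated and rescaled, and $\tau$ is then relative to that bound.

Taking $\iota(s)=s$ gives $m$ parallel evaluations. Taking $f^1$ constant and $\iota(s)=s-1$ for $s>1$ gives successive iterations. One round can thus contain the evaluation phase of modified PI, or the finitely many iterations of $F_{J,\nu}$ used by Yu and Bertsekas (2013).

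### 4.2 Lower bound

**Theorem 4.1** *Let $\alpha\in(0,1)$ and $\tau\in(0,1]$, and let $A\ge2$ and $k,m\ge1$ be integers. Put*

$$w=\lceil\log_A(4h/\tau)\rceil,\qquad L=kw+1.$$

*There are a distribution on problems in $\mathcal M_\alpha$, with at most $A$ controls per state and $O(Lh^3\tau^{-2}\log(mL))$ states, and a way of giving answers of accuracy $\tau$, such that the following holds. After $k$ rounds of $m$ rules each, every randomized algorithm satisfies, with probability at least $3/4$,*

$$\min\big\{\|\hat J-J^*\|,\ \|J_{\hat\nu}-J^*\|\big\}\ge\alpha^{2L}h/3.$$

For $A=2$, with $1/\tau$ and $m$ polynomial in $h$, an error below $h/10$ therefore requires order $h/\log h$ rounds. For $A\ge4h/\tau$ we have $w=1$, and the logarithmic loss disappears.

*Proof* Put $c=\lceil h\rceil$, $\zeta=\tau/(12h)$ and $N=\lceil2\zeta^{-2}\ln(20mL^2)\rceil$. Take the states, costs, layer 0, transversals and keys as in Sect. 3.2, with the present values of $A$ and $L$.

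The transitions are now simpler. A pair in layer $\ell\ge1$ moves to layer $\ell-1$ according to $\alpha\chi_{G_{\ell-1}}$ if it is planted, and according to $\alpha\chi_I$ otherwise. By induction, planted pairs have optimal Q-factor 0, and the other pairs in layer $\ell$ have optimal Q-factor

$$v_\ell=\big(\alpha(1-1/c)\big)^\ell h\ge\alpha^{2\ell}h.$$

Consider a round that depends only on the seed and on layers $0,\dots,t$. For its exact solution, put

$$D_\ell=\max_s\big|(\chi_{G_\ell}-\chi_I)\cdot J^s(\ell,\cdot)\big|\le2.$$

Fix $\ell>t$, and condition on the seed and the layers below $\ell$. Let $\bar J^s(i)$ be the value of $J^s(\ell,i)$ when $i$ has no planted control. It is fixed by the conditioning. The true value equals $\bar J^s(i)$ outside $G_\ell$, and differs from it by at most $\kappa^s_i(a_\ell(i))D_{\ell-1}$ on $G_\ell$. Consequently,

$$\big|(\chi_{G_\ell}-\chi_I)\cdot J^s(\ell,\cdot)\big|\le\big|(\chi_{G_\ell}-\chi_I)\cdot\bar J^s\big|+\frac{D_{\ell-1}}N\sum_{i\in G_\ell}\kappa^s_i\big(a_\ell(i)\big).$$

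The number $\chi_{G_\ell}\cdot\bar J^s$ is an average of $N$ independent variables in $[-1,1]$, and its mean is $\chi_I\cdot\bar J^s$. The last sum has $N$ independent terms in $[0,1]$, each with mean at most $1/A$. By Hoeffding's inequality, except with probability $3mLe^{-N\zeta^2/2}$, all $\ell>t$ satisfy

$$D_\ell\le\zeta+(1/A+\zeta)D_{\ell-1}\le3\zeta+D_{\ell-1}/A.$$

In that case $D_\ell\le6\zeta+2A^{-w}\le\tau/h$ for all $\ell\ge t+w$.

Let $\tilde P$ be the model in which no pair above layer $t+w$ is planted, and let $\tilde Z^s$ solve (4.1) for that model. The last bound gives $\|(P-\tilde P)J^s\|\le\tau/h$. Since the rules are nonexpansive,

$$\max_s\|Z^s-\tilde Z^s\|\le\tau/h+\alpha\max_s\|Z^s-\tilde Z^s\|.$$

Thus $\tilde Z$ is an answer of accuracy $\tau$, and it depends only on the seed and on layers $0,\dots,t+w$.

We answer round $j$ from the model with no planted pairs above layer $jw$ whenever this has accuracy $\tau$, and exactly otherwise. Compare this with the run in which the first kind of answer is always given. In that run, round $j$ depends only on the seed and on layers up to $(j-1)w$. The two runs therefore coincide except with probability $3kmLe^{-N\zeta^2/2}$. Moreover, the output of the comparison run is independent of layer $L$.

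For that output, a cost error below $v_L/2$ would identify $G_L$, which has probability at most $c^{-N}$. Also, except with probability $e^{-2N\zeta^2}$, the average over $G_L$ of the probability that $\hat\nu$ assigns to the key is at most $1/A+\zeta\le2/3$. By (2.1), some state then has loss at least $v_L/3$.

The total probability of the exceptional events is at most $5mL^2e^{-N\zeta^2/2}\le1/4$. The number of states is $(L+1)cN$, which has the stated order. □

## 5 Concluding remarks

We have determined exactly what $k$ evaluations of bounded width can guarantee on discounted problems of unrestricted size. For estimating optimal costs in the worst case, solving a linear system, a stopping problem, or a control problem with boundedly many choices is worth one step of VI. A better guarantee must depend on the size or structure of the problem. Proposition 2.2 is a guarantee of this kind, with the horizon replaced by the expected number of departures from the exploration policy.

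The results concern access through evaluations. They are not running time bounds for algorithms that read the transition probabilities. They also do not cover products with the transposed transition matrix, such as those that give occupation measures. They are consistent with the size-dependent bounds for PI of Ye (2011) and Scherrer (2016).

One case remains open. Our bounds of polynomial size require either a deterministic algorithm or inexact answers. We have not determined how many exact evaluations a randomized algorithm needs when the numbers of states and controls are both polynomial in the horizon.

## Appendix A: Proof of Lemma 3.2

We first recall a standard fact. Take finitely many independent standard Gaussian vectors in $E$. Form their products with orthonormal vectors $e^1,e^2,\dots$, where each $e^s$ is a measurable function of the products with $e^1,\dots,e^{s-1}$. Then all the products are independent standard normal variables.

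To see this, suppose that given the first $s-1$ batches of products, the projections onto the orthogonal complement of $e^1,\dots,e^{s-1}$ are independent standard Gaussian vectors in that subspace. The conditioning fixes $e^s$. Splitting each projection along $e^s$ and its complement gives a fresh batch of independent standard normal variables, and the same statement for $s$.

*Parts (i)–(iii).* Condition on $Y$, the keys and the sets of layer $j$. Under either law, the vectors $\xi(i,u)$ remain independent and standard Gaussian, and each $e^s$ is a function of their earlier products. The fact above gives (iii).

Since $\chi_I\cdot e^s=0$, it also shows that $y=(y_1,\dots,y_{j-1})$ has conditional density

$$\prod_{i\in I}\prod_{s<j}n_\sigma\big(y_s(i,0)\big)\ \cdot\ \prod_{i\in I}\prod_{u=1}^A\phi_{B(i,u)}(i,u).\tag{A.1}$$

For fixed $Y$ and $y$, the directions $e^s$ in this formula do not depend on the sets or the keys.

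The variable $Y$ has the same law under $\mathbf P$ and $\mathbf P_0$. Under $\mathbf P_0$, averaging (A.1) over the sets replaces each $\phi_{B(i,u)}(i,u)$ by $\phi(i,u)$. Under $\mathbf P$, averaging over the unplanted sets gives this same density multiplied by $\prod_{i\in G_j}M(i,a(i))$. Averaging further over the independent uniform keys proves (i). Bayes' formula applied to these product expressions proves (ii).

*Part (iv).* By (ii),

$$M_G(i,u)=c^N\,\mathbf P_0\big(B(i,u)=G\mid\mathcal F,G\big),$$

which has mean 1. For $u\ne v$, conditional independence gives

$$\mathrm E_0\big[M_G(i,u)M_G(i,v)\big]=c^{2N}\,\mathbf P_0\big(B(i,u)=B(i,v)=G\big)=1.$$

It remains to bound the second moment. Let $\psi(z)=\sup_{|a|\le1}n_\sigma(z-a)$. Then

$$\int\psi(z)\,dz=1+\frac{2}{\sigma\sqrt{2\pi}}\le1+N^2.$$

The average of $M_B(i,u)$ over $B$ is 1, so averaging over $G$ gives

$$\mathrm E_0\big[M_G(i,u)^2\mid\mathcal F\big]\le\max_BM_B(i,u)\le\frac{\prod_{s<j}\psi\big(y_s(i,u)\big)}{\phi(i,u)}.$$

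To take the expectation given $Y$, multiply by the density of $y$ under $\mathbf P_0$. This cancels the denominator. What remains is an average, over the other sets, of products (A.1) in which the factor for $(i,u)$ is replaced by $\prod_{s<j}\psi(y_s(i,u))$.

Integrate out $y_{j-1}$, then $y_{j-2}$, and so on. Each normal factor integrates to 1, because its center depends only on earlier batches. Each factor $\psi$ integrates to at most $1+N^2$. Since $j-1\le k$, the second moment is at most $(1+N^2)^k$. □

## References

Ahmadinejad, A., Jambulapati, A., Saberi, A., & Sidford, A. (2019). Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. In *Proc. ACM-SIAM symposium on discrete algorithms*. arXiv:1810.02348.

Azar, M. G., Munos, R., & Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, *91*, 325–349.

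Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, *3*, 1–8.

Bensoussan, A., & Lions, J.-L. (1984). *Impulse control and quasi-variational inequalities*. Paris: Gauthier-Villars.

Bertsekas, D. P., & Tsitsiklis, J. N. (1991). An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, *16*, 580–595.

Bertsekas, D. P., & Tsitsiklis, J. N. (1996). *Neuro-dynamic programming*. Belmont: Athena Scientific.

Bertsekas, D. P., & Yu, H. (2012). Q-learning and enhanced policy iteration in discounted dynamic programming. *Mathematics of Operations Research*, *37*, 66–94.

Cen, S., Cheng, C., Chen, Y., Wei, Y., & Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, *70*, 2563–2578.

Chen, L., Peng, R., & Wang, D. (2021). $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629.

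Fearnley, J. (2010). Exponential lower bounds for policy iteration. In *Proc. international colloquium on automata, languages and programming*. arXiv:1003.3418.

Goyal, V., & Grand-Clément, J. (2023). A first-order approach to accelerated value iteration. *Operations Research*, *71*, 517–535.

Johnson, E., Pike-Burke, C., & Rebeschini, P. (2023). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *Advances in Neural Information Processing Systems*, *36*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, *45*, 983–1006.

Lee, J., & Ryu, E. K. (2023). Accelerating value iteration with anchoring. *Advances in Neural Information Processing Systems*, *36*.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, *10*, 451–463.

Nemirovsky, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. New York: Wiley.

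Price, E., & Woodruff, D. P. (2013). Lower bounds for adaptive sparse recovery. In *Proc. ACM-SIAM symposium on discrete algorithms*.

Scherrer, B. (2016). Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, *41*, 758–774.

Simchowitz, M., El Alaoui, A., & Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. ACM symposium on theory of computing*.

Ye, Y. (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, *36*, 593–603.

Yu, H., & Bertsekas, D. P. (2013). Q-learning and policy iteration algorithms for stochastic shortest path problems. *Annals of Operations Research*, *208*, 95–132.
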